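# Dominating sets of nearly optimal size for locating semi-desirable facilities on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the location of semi-desirable facilities on a planar network, Carrizosa and Conde obtained a finite dominating set whose size grows with the product of the numbers of edges, repelling points and breakpoints of the utilities. We show that all three factors disappear if a relative error $\varepsilon$ is accepted. For $n$ users, upper-semi-continuous utilities and monotone quasiconvex aggregation of the two criteria, $O(n\varepsilon^{-5/2}\log^2(1/\varepsilon)+n\varepsilon^{-1/2}\log\Lambda)$ candidates per facility suffice. Here $\Lambda$ compares the largest distance to the set of users with a lower bound on the average trip length. With $O(\varepsilon^{-1/2})$ times as many candidates, quasiconvexity is not needed and no environmental utility is lost. For sets chosen independently of the demands, both bounds are optimal up to factors polylogarithmic in $1/\varepsilon$, provided $n$ and $\Lambda$ exceed a constant multiple of $(\log\log(1/\varepsilon))^2$.

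*Keywords:* Location; Semi-desirable facilities; Finite dominating sets; Planar networks; Weak separation

## 1. The model

A semi-desirable facility should be close to its users, who travel along a network, and far from those who suffer its effects, which spread through the plane. Network problems are usually solved by first reducing the continuum of locations to a finite dominating set [9,10]. The size of this set determines the size of the integer program that remains. We ask how small it can be in the model of Carrizosa and Conde [2].

Let $G=(N,E)$ be a connected network embedded in the plane without crossings, with positive edge lengths and shortest-path metric $d$. The users form a set $A$ of $n>p$ nodes, with positive demands $\omega_a$ of sum $W$. There are $p$ facilities, whose capacities $c_k$ add up to at least $W$. The transportation cost of a solution $x=(x^1,\dots,x^p)\in G^p$ is

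$$
\mathrm{TC}(x)=\min\Big\{\sum_{a,k}\omega_a d(a,x^k)y_{ak}:\ \sum_k y_{ak}=1\ \ \forall a,\ \ \sum_a\omega_a y_{ak}\le c_k\ \ \forall k,\ \ y\ge0\Big\},
$$

and its environmental utility is

$$
\mathrm{EU}(x)=\sum_k g_k(x^k),\qquad g_k(z)=\sum_{r\in R}u_r\Phi_k(\|r-z\|_r).
$$

Here $R$ is a finite set of repelling points, with weights $u_r\ge0$ of sum 1 and finite gauges $\|\cdot\|_r$. Each $\Phi_k$ is non-negative, non-decreasing and upper-semi-continuous. Our upper bounds use only that $g_k$ is non-negative and upper-semi-continuous. We write $\mathrm{EU}_0=\sum_k\inf_G g_k$.

One maximizes $\mathrm{AF}(\mathrm{TC}(x),\mathrm{EU}(x))$, where $\mathrm{AF}:(0,\infty)\times[0,\infty)\to\mathbb R$ is *monotone*, that is, non-increasing in the cost and non-decreasing in the utility.

The main result of [2], its Proposition 2.1, assumes straight edges, a quasiconvex AF and piecewise linear $\Phi_k$ with $b$ breakpoints. It gives sets $B_k$ of $O(|N|+b|E||R|)$ points whose product contains an optimal solution. For general $\Phi_k$ and Lipschitz AF, Section 5 of [2] obtains an additive error of order $\varepsilon$ with $b=O(1/\varepsilon)$. Efficient sets for a related single-facility model are computed in [15].

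For the uncapacitated $p$-median problem on planar graphs, which has no environmental criterion, there are approximate candidate sets of size polynomial in $n$ and exponential in a power of $1/\varepsilon$ [1,5]. For fixed demands, size $p(\varepsilon^{-1}\log|N|)^{O(\varepsilon^{-3})}$ is also possible [4]. At a single distance scale, the number of rounded vectors of distances to $n$ nodes is $O(n^4\varepsilon^{-4})$, see [12]. The bounds below are linear in $n$, have the best possible exponents of $\varepsilon$, and allow capacities and both criteria.

Fix $0<\varepsilon\le1/2$ and $\tau>0$, and put

$$
D=\max_{z\in G}d(z,A),\qquad \Lambda=2+D/\tau .
$$

Call $x$ *admissible* if its average trip length $\mathrm{TC}(x)/W$ is at least $\tau$. Section 4 gives a value of $\tau$ for which every solution is admissible.

Finite sets $S_1,\dots,S_p\subset G$ are *$\varepsilon$-dominating* if, for all demands and capacities, every admissible $x$ and every monotone quasiconvex AF, some $s\in\prod_kS_k$ satisfies

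$$
\mathrm{AF}\Big(\frac{\mathrm{TC}(s)}{1+\varepsilon},\ \mathrm{EU}(s)+\varepsilon\big(\mathrm{EU}(s)-\mathrm{EU}_0\big)\Big)\ \ge\ \mathrm{AF}\big(\mathrm{TC}(x),\mathrm{EU}(x)\big).\tag{1}
$$

They are *strongly $\varepsilon$-dominating* if $s$ can always be chosen with

$$
\mathrm{TC}(s)\le(1+\varepsilon)\mathrm{TC}(x),\qquad \mathrm{EU}(s)\ge \mathrm{EU}(x).\tag{2}
$$

Condition (2) approximates the whole trade-off curve, in the spirit of [17], and so serves every monotone AF. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1.1.** *For every planar instance there exist*

(a) *$\varepsilon$-dominating sets with $|S_k|=O\big(n\varepsilon^{-5/2}\log^2(1/\varepsilon)+n\varepsilon^{-1/2}\log\Lambda\big)$;*

(b) *strongly $\varepsilon$-dominating sets with $|S_k|=O\big(n\varepsilon^{-3}\log^2(1/\varepsilon)+n\varepsilon^{-1}\log\Lambda\big)$.*

*Each $S_k$ depends only on $G$, $A$, $g_k$, $\varepsilon$ and $\tau$.*

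Unlike Proposition 2.1 of [2], this is an approximate statement. We shall see that exact sets admit no bound in terms of $n$ and $\Lambda$.

Section 2 proves a packing bound, from which Section 3 derives Theorem 1.1. Section 4 treats the ratio objective. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. A packing bound

A function $\delta$ on a finite cyclically ordered set is *unimodal* if there are no $z_1,z_2,z_3,z_4$ in cyclic order with

$$
\max\{\delta(z_1),\delta(z_3)\}<\min\{\delta(z_2),\delta(z_4)\}.\tag{3}
$$

Equivalently, no four increments of $\delta$ have signs $+,-,+,-$ in cyclic order. Indeed, (3) yields such increments. Conversely, four such increments delimit four arcs, and taking alternately a maximum and a minimum of $\delta$ on these arcs yields (3).

Two subsets $I,I'$ of $[m]=\{1,\dots,m\}$ of equal size are *weakly separated* if no four elements in cyclic order lie alternately in $I\setminus I'$ and $I'\setminus I$.

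Li and Parter [14] exploited the fact that distance functions to a face of a planar graph have unimodal differences. Fredslund-Hansen, Mozes and Weimann [6] related this to weak separation. They deduced that, in an unweighted graph, the number of such functions up to additive constants is quadratic in the length of the face. We use the same connection. With arbitrary lengths, however, an exact count depends on the unit of length, and rounding the distances destroys unimodality. We therefore bound the number of functions that are *far apart*.

The starting point is a version of the counting argument of Leclerc and Zelevinsky [13].

**Lemma 2.1.** *Let $F$ be a family of integer functions on the cycle $z_0,\dots,z_q$, vanishing at $z_0$ and with unimodal differences. Suppose that, as $f$ ranges over $F$, each $f(z_i)$ takes at most $V$ values and $f(z_{i+1})-f(z_i)$ stays in an interval of length $L_i$. Then $|F|\le1+V\sum_{i<q}L_i$.*

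**Proof.** For a restriction $P$ to $z_0,\dots,z_i$, let $\alpha_P$ and $\beta_P$ be the least and greatest next increments of its extensions in $F$. Passing from $i$ to $i+1$ increases the number of restrictions by at most $\sum_P(\beta_P-\alpha_P)$.

Suppose that $P\ne P'$ agree at $z_i$, and that $P(z_l)>P'(z_l)$ for some $0<l<i$. If $\beta_P>\alpha_{P'}$, the difference of two suitable extensions satisfies (3) at $z_0,z_l,z_i,z_{i+1}$. Hence $\beta_P\le\alpha_{P'}$. The restrictions with a given value at $z_i$ thus contribute at most $L_i$ to the sum. □

We also need the following theorem of Oh, Postnikov and Speyer [16], in the form given in [7, Theorem 2.7 and Definition 4.1]. Sets are identified with their incidence vectors, and $e_i$ is the $i$th unit vector.

**Theorem 2.2** ([16]). *Let $m\ge3$ and $0<\kappa<m$. Let $\mathcal C$ be an inclusion-maximal family of pairwise weakly separated $\kappa$-subsets of $[m]$. There is a triangulated disc $\Sigma\subset\mathbb R^m$ with vertex set $\mathcal C$ such that:*

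(i) *each triangle has vertices $v+e_\alpha,v+e_\beta,v+e_\gamma$ or $v-e_\alpha,v-e_\beta,v-e_\gamma$, for some integer vector $v$;*

(ii) *the boundary consists of the segments joining consecutive cyclic intervals of size $\kappa$;*

(iii) *for any $0<t_1<\dots<t_m$, the map $\pi(\xi)=\sum_i\xi_i(t_i,t_i^2)$ sends $\Sigma$ bijectively onto a convex polygon.*

We write $\operatorname{osc}_Z\delta=\max_Z\delta-\min_Z\delta$. A *run* is a sequence of consecutive elements of a cyclically ordered set.

**Proposition 2.3.** *Let $Z$ be a finite cyclically ordered set, in which the step from $z$ to its successor $z^+$ has a positive integer length $\ell(z)$. Let $\rho\ge1$ be an integer and let $o\in Z_0\subset\dots\subset Z_J=Z$. Suppose that each $Z_j$ is a disjoint union of at most eight runs, each of length at most $2^j\rho$. Let $F$ be a finite family of integer functions on $Z$ with unimodal differences, such that*

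$$
|f(z^+)-f(z)|\le\ell(z),\qquad \operatorname{osc}_Z(f-f')\le4\rho\qquad(f,f'\in F,\ z\in Z).
$$

*Then $F$ splits into $O((J+1)4^J)$ classes, in each of which*

$$
\operatorname{osc}_{Z_j}(f-f')\le2^{j-J}\rho\qquad(0\le j\le J).\tag{4}
$$

**Proof.** We place $F$ on a disc $\Sigma$ and compare the area of small balls with the total area available.

*Step 1: encoding.* Insert three copies of $o$ immediately after $o$ in every $Z_j$. Give the three new steps length $\rho$, and extend each $f$ by the value $f(o)$. Differences remain unimodal.

Let $m=2\sum_z\ell(z)$. Divide $[m]$ into consecutive blocks $U_z$ of size $2\ell(z)$, starting with $U_o$. Let $I_f$ contain the first $\ell(z)+f(z^+)-f(z)$ elements of each block, so that $|I_f|=m/2$. No block meets both $I_f\setminus I_{f'}$ and $I_{f'}\setminus I_f$. Four alternating elements would therefore give four alternating increments of $f-f'$. Thus the sets $I_f$ are weakly separated. Extend them to a maximal family $\mathcal C$, and let $\Sigma$ be its disc.

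Write $\xi(U)=\sum_{i\in U}\xi_i$. Each $\xi\in\Sigma$ defines a function $f^\xi$ on $Z$ by

$$
f^\xi(o)=0,\qquad f^\xi(z^+)-f^\xi(z)=\xi(U_z)-\ell(z).
$$

For $\xi=I_f$ this is $f-f(o)$. By weak separation, the functions $f^I$, $I\in\mathcal C$, have unimodal differences.

The blocks between two successive elements of $Z_j$ form an interval of $[m]$, called a *$j$-gap*. The partitions into $j$-gaps become finer as $j$ grows. Define the seminorm

$$
\|\xi\|=\sum_{j=0}^J2^{-j}\sum_{j\text{-gaps }U}|\xi(U)|.
$$

Then

$$
\operatorname{osc}_{Z_j}(f^\xi-f^\zeta)\le2^j\|\xi-\zeta\|.\tag{5}
$$

Put $\eta=2^{-J}\rho/4$. Among the $I_f$, choose a maximal set of *centres* at mutual distance at least $2\eta$, and assign each $f$ to a centre nearest to $I_f$. The classes have diameter less than $4\eta$, so (5) gives (4). The open balls of radius $\eta$ in $\Sigma$ around the centres are disjoint, and it remains to count them.

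*Step 2: level curves.* Let $U$ be a gap and $\theta\notin\mathbb Z$. We claim that $\{\xi\in\Sigma:\xi(U)=\theta\}$ is empty or is a polygonal arc with both ends on the boundary.

In Theorem 2.2(iii), take $t_i$ close to 1, 2 or 3 according as $i$ lies before, in or after $U$. On $\Sigma$, the function $\sum_i\xi_i(1-(t_i-2)^2)$ is affine in $\pi(\xi)$ and arbitrarily close to $\xi(U)$. Since $\xi(U)$ is an integer at each vertex, the $\theta$-level sets of these two functions cross the same edges and triangles. The first level set projects onto a chord of a convex polygon. Hence the triangles crossed form a single strip between two boundary edges, which proves the claim.

The boundary is at distance at least $\rho$ from every centre. Indeed, the coordinates of a boundary point form one cyclic interval of ones and one of zeros, separated by two exceptional positions. One of the three inserted blocks avoids both positions. This block is a 0-gap, with sum $0$ or $2\rho$ at the boundary point and sum $\rho$ at every centre.

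*Step 3: each ball has large area.* For Borel sets $Y\subset\Sigma$ define the measure

$$
\mu(Y)=\sum_{j=0}^J2^{-j}\sum_{j\text{-gaps }U}\int_{\mathbb R\setminus\mathbb Z}\operatorname{length}\{\xi\in Y:\xi(U)=\theta\}\,d\theta ,
$$

where length is measured with $\|\cdot\|$. The next argument adapts the packing lemma for arrangements in [3].

Follow a path in $\Sigma$ from a centre $I$ to the boundary, and stop at the first point $\zeta$ with $\|\zeta-I\|=\eta/2$. For each gap $U$ and each non-integer $\theta$ between $I(U)$ and $\zeta(U)$, the corresponding level curve meets this path. By Step 2 it also leaves the ball $Y$ around $I$, so it has length at least $\eta/2$ inside $Y$. Therefore

$$
\mu(Y)\ge\|\zeta-I\|\,\eta/2=\eta^2/4.\tag{6}
$$

*Step 4: the total area is small.* Define the *level* of a triangle as the least $j$ for which its indices $\alpha,\beta,\gamma$ lie in three different $j$-gaps.

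Give each $i$-gap weight $2^{-i}$. Let $w_\alpha$ be the total weight of the gaps whose intersection with $\{\alpha,\beta,\gamma\}$ is $\{\alpha\}$ or $\{\beta,\gamma\}$, and define $w_\beta,w_\gamma$ likewise. These numbers are at most 4. For a gap counted in $w_\alpha$, the values $\theta$ attained on the triangle fill a unit interval, and the level segments have length at most $\|e_\beta-e_\gamma\|=w_\beta+w_\gamma$. The triangle thus has measure at most

$$
2(w_\alpha w_\beta+w_\alpha w_\gamma+w_\beta w_\gamma).
$$

If its level is $j$, a fixed pair of indices, say $\beta,\gamma$, shares an $i$-gap for every $i<j$. Then $w_\beta,w_\gamma\le2^{1-j}$, and the measure is $O(2^{-j})$. If no level exists, the same argument gives measure zero.

Let $\mathcal V$ be the set of vertices of the triangles that meet a ball. If $\xi$ lies in a triangle with vertex $I$, then $\operatorname{osc}_Z(f^I-f^\xi)\le1$ by Theorem 2.2(i). Together with (5), this gives

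$$
\operatorname{osc}_Z(f^I-f^{I'})\le4\rho+2(\rho/4+1)\le7\rho\qquad(I,I'\in\mathcal V).
$$

Restrict these functions to $Z_j$. They take at most $7\rho+1$ values at each point. Their increments have range at most $2\ell(z)$ on a step inside a run, and at most $7\rho$ on each of the at most eight other steps. By Lemma 2.1, the number $N_j$ of distinct restrictions is $O(2^j\rho^2)$.

Now let the parameters $t_i$ tend to a common value within each $j$-gap, with different values for different gaps. In the limit, $\pi(I)$ depends only on the restriction of $f^I$ to $Z_j$, so $\mathcal V$ has at most $N_j$ images. The triangles of level $j$ remain non-degenerate. Their interiors remain disjoint, since an overlap would persist under a small perturbation. By adding angles, one sees that at most $2N_j$ triangles with disjoint interiors can have their vertices among $N_j$ points.

The balls therefore have total measure

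$$
\sum_{j=0}^JO(2^{-j}N_j)=O((J+1)\rho^2).
$$

Comparison with (6) completes the proof. □

## 3. The general case – localization results

We first divide the network into regions to which Proposition 2.3 applies. The argument is the usual one with a tree and its dual tree, compare [4,11]. A path in a rooted forest is *vertical* if it joins a node to one of its ancestors. Single nodes are allowed.

**Lemma 3.1.** *Let $T$ be a spanning forest of a simple plane triangulation, with $n'\ge2$ rooted components. There is a connected subgraph $H$, containing all the roots and having $O(n')$ faces, such that the cyclic sequence of nodes around each face splits into at most eight vertical paths.*

**Proof.** Add $n'-1$ edges to extend $T$ to a spanning tree $T'$. The edges outside $T'$ are dual to a tree $T^*$ on the triangles, of maximum degree three. Mark the triangles incident with the added edges. Mark also the nodes of degree three in the smallest subtree of $T^*$ containing them. At most $4n'$ triangles are marked, and each component of the unmarked part of $T^*$ is joined to marked triangles by one or two edges.

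Let $H$ consist of the sides of the marked triangles and the paths of $T$ from their corners to the roots. Then $H\cap T'$ is a spanning tree of $H$ containing all the roots. By Euler's formula, the number of faces of $H$ is one more than the number of its edges outside $T'$. Deleting the duals of these edges splits $T^*$ into the same number of components, each contained in one face of $H$. Thus the faces are exactly the marked triangles and the unmarked components.

The assertion is clear for a marked triangle. The boundary walk of any other face uses one or two edges outside $T$, once each. Removing them leaves at most two walks, each within one tree of $T$. A boundary walk turns back only at a leaf of $H$, which is a root and is visited once. Each of the two walks is therefore made of at most two paths of $T$, hence of at most four vertical paths. □

The aim is to group locations whose distances to the users differ essentially by a constant. Call a finite set $P\subset G$ a *$\rho$-bundle for $A'\subset A$* if it has diameter $O(\rho)$ and there is a function $h:P\to[0,O(\rho)]$ with

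$$
d(a,y)\le d(a,x)+h(y)-h(x)+O(\varepsilon)\big(d(a,x)+\rho\big)\qquad(x,y\in P,\ a\in A').\tag{7}
$$

Given the bounds on the diameter and on $h$, inequality (7) holds automatically when

$$
d(a,x)\ge\rho/\varepsilon-2\rho.\tag{8}
$$

**Proposition 3.2.** *Let $A'\subset A$ have $n'\ge2$ elements. Any finite set $X$ of points within distance $\rho$ of $A'$ splits into $O(n'\varepsilon^{-2}\log(1/\varepsilon))$ $\rho$-bundles for $A'$.*

**Proof.** Subdivide edges so that $G$ is simple, has at least four nodes, and has the points of $X$ as nodes. Decrease each length by a factor at most $1+\varepsilon$, and increase $\rho$ by a factor at most 2, to make them rational. These changes are absorbed by the error term in (7). After scaling, all these numbers are integers. Triangulate $G$ with edges so long that distances between nodes do not change.

Let $T$ be a shortest-path forest rooted at $A'$, and take $H$ from Lemma 3.1. Cutting out a face of $H$ along its boundary walk gives a plane network $Q$. Its outer cycle $C$ has one node for each occurrence of a node in the walk, and splits into at most eight vertical paths. Paths of $Q$ map to walks of $G$ of the same length.

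Fix a copy of each $x\in X$ in some $Q$. Follow $T$ from $x$ towards its root until $C$ is reached. Then continue to the upper end $o$ of the vertical path of $C$ that was met. This shows that

$$
d_Q(x,o)+d(o,A')\le\rho .
$$

Group the points according to the $O(n')$ pairs $(Q,o)$, and consider one group. Put

$$
f_x=d_Q(x,\cdot),\qquad h(x)=f_x(o),\qquad J=\lceil\log_2(1/\varepsilon)\rceil,
$$

and let $Z_j$ be the set of nodes $z$ of $C$ with $d(z,A')\le2^j\rho$.

We check the hypotheses of Proposition 2.3, with $Z=Z_J$ and $\ell(z)=\max\{1,d_Q(z,z^+)\}$. We have $o\in Z_0$, and $Z_j$ meets each vertical path in a run of length at most $2^j\rho$. Also $|f_x-f_y|\le d_Q(x,y)\le2\rho$.

For unimodality, let $z_1,\dots,z_4$ be in cyclic order on $C$. By planarity, a shortest path of $Q$ from $x$ to some $z_i$, $i\in\{1,3\}$, meets one from $y$ to some $z_l$, $l\in\{2,4\}$. Exchanging their final parts gives

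$$
f_x(z_l)+f_y(z_i)\le f_x(z_i)+f_y(z_l),
$$

which excludes (3) for $f_x-f_y$.

The group therefore splits into $O(\varepsilon^{-2}\log(1/\varepsilon))$ classes satisfying (4). Let $x,y$ be in one class and let $a\in A'$. A shortest path of $G$ from $x$ to $a$ meets $H$. Up to the first meeting it lifts to a path of $Q$, ending at some $z\in C$. Hence

$$
d(a,y)-d(a,x)\le f_y(z)-f_x(z),\qquad d(z,A')\le d(a,x).
$$

If $z\notin Z_J$, then (8) holds. Otherwise, take the least $j$ with $z\in Z_j$. Then $2^j\rho\le\rho+2d(a,x)$, and (4) gives

$$
f_y(z)-f_x(z)\le h(y)-h(x)+\varepsilon\big(\rho+2d(a,x)\big).
$$

In both cases (7) follows. □

Applying Proposition 3.2 at every scale would multiply its bound by $\log\Lambda$. This can be avoided.

**Proposition 3.3.** *Any finite set $X\subset G$ splits into*

$$
O\big(n\varepsilon^{-2}\log^2(1/\varepsilon)+n\log\Lambda\big)
$$

*sets $P$, each of which is a $\rho$-bundle for $A$ with $\rho\le2d(x,A)+\tau$ for all $x\in P$.*

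**Proof.** The *scale* of $x$ is the least $\rho\in\{\tau,2\tau,4\tau,\dots\}$ with $d(x,A)\le\rho$. It satisfies the stated inequality, and $O(\log\Lambda)$ scales occur.

Order the users as in [8], choosing each $a_i$ farthest from its predecessors. Let $\delta_i$ be its distance to them, with $\delta_1=\infty$. The sequence $\delta_i$ is non-increasing, and every user is within $\varepsilon\rho$ of

$$
A_\rho=\{a_i:\delta_i>\varepsilon\rho\}.
$$

Let $A'_\rho$ consist of the members of $A_\rho$ that have a *neighbour*, meaning another member within distance $\rho/\varepsilon$. This set is empty or has at least two elements. Its members with $\delta_i>2\rho/\varepsilon$ are more than $2\rho/\varepsilon$ apart. Their neighbours are thus distinct and have $\delta_i\le2\rho/\varepsilon$. Hence

$$
|A'_\rho|\le2\,\big|\{i:\varepsilon\rho<\delta_i\le2\rho/\varepsilon\}\big|,\qquad\text{so}\qquad\sum_\rho|A'_\rho|=O(n\log(1/\varepsilon)).\tag{9}
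$$

Assign each $x$ of scale $\rho$ to some $b\in A_\rho$ with $d(x,b)\le2\rho$. For $b\notin A'_\rho$, the points assigned to $b$ form a $\rho$-bundle for $\{b\}$, with $h=d(b,\cdot)$. Split the remaining points by Proposition 3.2, applied to $A'_\rho$ and $2\rho$.

In both cases, the other members of $A_\rho$ satisfy (8). Thus (7) holds on $A_\rho$. It extends to $A$ because every user is within $\varepsilon\rho$ of $A_\rho$. There are at most $n$ bundles of the first kind per scale, and (9) bounds the number of the others. □

Within a bundle only the two numbers $h$ and $g_k$ matter. We can therefore use the classical approximation of convex curves by chords, see [18].

**Lemma 3.4.** *Let $P$ be finite, $h:P\to[0,\rho]$ and $g:P\to[0,\infty)$. There is a set $P'\subset P$ of $O(\varepsilon^{-1/2})$ points such that, for each $x\in P$, some random point $Y\in P'$ satisfies*

$$
|\mathbb E\,h(Y)-h(x)|\le2\varepsilon\rho,\qquad \mathbb E\,g(Y)\ge(1-\varepsilon)g(x).
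$$

**Proof.** If $g=0$, keep a minimizer and a maximizer of $h$. Otherwise normalize so that $\rho=\max g=1$. The convex hull of the points $(h(x),g(x))$ has perimeter at most 4 and total turning $2\pi$. We can thus select $O(\varepsilon^{-1/2})$ vertices so that each intervening arc is a single side, or has both length and turning at most $\sqrt\varepsilon$.

Each arc lies within $\varepsilon$ of its chord. Hence $(h(x),g(x))$ is within $\varepsilon$ of a convex combination of selected vertices. Use this combination with probability $1-\varepsilon$, and a maximizer of $g$ with probability $\varepsilon$. The mean of $h$ is within $2\varepsilon$ of $h(x)$. The mean of $g$ is at least $(1-\varepsilon)(g(x)-\varepsilon)+\varepsilon\ge(1-\varepsilon)g(x)$. □

**Proof of Theorem 1.1.** We apply the preceding results with accuracy $\varepsilon'=c\varepsilon$, where $c\le1/2$ is a small absolute constant. Fix $k$ and put $g=g_k-\inf g_k$.

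Cut each edge at its midpoint and at the distances $\tau,2\tau,4\tau,\dots$ from its nearer end. This gives $O(\log\Lambda)$ segments, and a segment containing $z$ has length at most $d(z,A)+\tau$. Divide each segment into $\lceil1/\varepsilon'\rceil$ equal closed pieces. Let $X$ consist of one maximizer of $g$ on each piece, which exists by upper semi-continuity. Every $z\in G$ is then within $\varepsilon'(d(z,A)+\tau)$ of a point of $X$ with no smaller utility.

Split $X$ by Proposition 3.3.

(a) Let $S_k$ be the union of the sets that Lemma 3.4 selects from the bundles. Take expectations in (7) and use the bound on $\rho$ in Proposition 3.3. For every $z\in G$ we obtain a random $Y\in S_k$ with

$$
\mathbb E\,d(a,Y)\le d(a,z)+O(\varepsilon')\big(d(a,z)+\tau\big)\quad(a\in A),\qquad \mathbb E\,g(Y)\ge(1-\varepsilon')g(z).\tag{10}
$$

Given an admissible solution $x$, replace every $x^k$ in this way to obtain a random solution $s$. An optimal allocation for $x$ is still feasible for $s$. Since $\tau W\le\mathrm{TC}(x)$, for small enough $c$ we get

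$$
\mathbb E\,\mathrm{TC}(s)\le(1+\varepsilon)\mathrm{TC}(x),\qquad(1+\varepsilon)\,\mathbb E\big(\mathrm{EU}(s)-\mathrm{EU}_0\big)\ge\mathrm{EU}(x)-\mathrm{EU}_0 .
$$

Consider the random pair of arguments on the left of (1). By monotonicity, the value of AF at its mean is at least the right side of (1). By quasiconvexity, the same holds at one of its finitely many outcomes.

(b) In each bundle, divide the range of $h$ into $O(1/\varepsilon')$ intervals of length $\varepsilon'\rho$. For each interval, keep a point of greatest utility among those whose value of $h$ lies in it. Then (10) holds with a deterministic $Y$ satisfying $g(Y)\ge g(z)$, and (2) follows in the same way. □

**Remark 3.1.** If facility $k$ is restricted to a given finite set, we may take that set as $X$. Under the hypotheses of [2, Proposition 2.1], the choice $X=B_k$ gives subsets $S_k\subset B_k$ of the stated sizes for which (1), respectively (2), holds with $x$ optimal, provided that optimal solutions are admissible.

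**Remark 3.2.** For networks with few edges, Lemma 3.4 can be applied directly to the points of $X$ on each of the $O(|E|\log\Lambda)$ segments, with $h$ equal to arc length. Since $d(a,\cdot)$ is concave and 1-Lipschitz along an edge, (10) again holds. This gives $\varepsilon$-dominating sets of size $O(|E|\varepsilon^{-1/2}\log\Lambda)$, even without planarity.

**Remark 3.3.** The disc $\Sigma$ is needed only in the analysis. The distance $\|I_f-I_{f'}\|$ is the sum over $j$ of $2^{-j}$ times the total variation of $f-f'$ around $Z_j$, so centres can be chosen greedily. With rational data and an oracle that maximizes $g_k$ on a subedge, $S_k$ is found in time polynomial in the input size, $1/\varepsilon$ and $\log\Lambda$.

## 4. The fractional case

Let $\omega_{\min}$ be the least demand and $d_{\min}$ the least distance between two users. Each facility is at distance less than $d_{\min}/2$ from at most one user. Since $n>p$, some user is at distance at least $d_{\min}/2$ from all facilities. Every solution is therefore admissible for

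$$
\tau=\frac{\omega_{\min}d_{\min}}{2W}.
$$

**Corollary 4.1.** *On a planar network there are sets $S_k$ with*

$$
|S_k|=O\Big(n\varepsilon^{-5/2}\log^2\frac1\varepsilon+n\varepsilon^{-1/2}\log\Big(2+\frac{WD}{\omega_{\min}d_{\min}}\Big)\Big)
$$

*such that*

$$
\max_{s\in\prod_kS_k}\frac{\mathrm{EU}(s)}{\mathrm{TC}(s)}\ \ge\ \frac1{(1+\varepsilon)^2}\,\max_{x\in G^p}\frac{\mathrm{EU}(x)}{\mathrm{TC}(x)}.
$$

**Proof.** The ratio is monotone and quasiconvex. Since $\mathrm{EU}_0\ge0$, the left side of (1) is at most $(1+\varepsilon)^2\mathrm{EU}(s)/\mathrm{TC}(s)$. Apply Theorem 1.1(a). □

These sets can replace $B_k$ in the discrete formulation of [2, Section 3]. The number of Boolean variables becomes $\sum_k|S_k|$, which is bounded independently of $|E|$, $|R|$ and the functions $\Phi_k$.

## 5. Some extremal examples

The examples below have $p=1$ and Euclidean gauges, and use $\mathrm{AF}=\mathrm{EU}-\mathrm{TC}$ in (1). Some demands are set to zero. They may be replaced by small positive numbers, because candidate sets are finite and the inequalities that exclude candidates are strict.

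**Proposition 5.1.** *Let $\varepsilon$ be sufficiently small and put $M=\log\log(1/\varepsilon)$. There is an absolute constant $C_0$ such that, for every $n\ge C_0M$, some planar instance with $n$ users, $\Lambda\le C_0M^2$ and a two-valued function $\Phi$ has the following properties. Every $\varepsilon$-dominating set has $\Omega(n\varepsilon^{-5/2}/M^8)$ points, and every strongly $\varepsilon$-dominating set has $\Omega(n\varepsilon^{-3}/M^9)$ points.*

**Proof.** We construct a grid in which a few users can single out any node, and attach many trade-offs to each node. Let $4\le K\le1/\varepsilon$ and $L$ be positive integers, to be fixed later.

*A separating function.* Put $q=\lceil\log_2\log_2K\rceil$ and $\lambda_l=K^{-1+2^{-l}}$ for $0\le l\le q$. Then $\lambda_0=1$, $\lambda_{l+1}^2=\lambda_l/K$ and $\lambda_q\le2/K$. We have

$$
\Psi(u):=\sum_{l=0}^q\lambda_l\big(1-\cos(u/\lambda_l)\big)\ge\frac1{6K}\qquad(1/K\le|u|\le1).\tag{11}
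$$

Indeed, take the largest $l$ with $|u|\le\lambda_l$. Its term is at least $u^2/(3\lambda_l)\ge1/(6K)$.

List the 1-Lipschitz functions $\pm\lambda_l\cos(u/\lambda_l)$ and $\pm\lambda_l\sin(u/\lambda_l)$ as $\psi_1,\dots,\psi_\nu$, where $\nu=4(q+1)=O(M)$. Set

$$
\beta_i=2(\nu-i)+2\quad(0\le i\le\nu),\qquad P_i(u)=\beta_iu+\psi_i(u)\quad(1\le i\le\nu).
$$

*The network.* Take the square grid on $\{0,1/K,\dots,1\}^2$, with edges of length $\beta_0/K$ and a user at each corner. Add $\nu$ rows above it. Join each new row to the preceding one, in every column, by an edge of length $\beta_0$. In the $i$th new row, give the edge from $u$ to $u+1/K$ length $P_i(u+1/K)-P_i(u)$, and place a user $a_i$ at the left end. These lengths are positive, at most $\beta_0/K$, and non-increasing in $i$. Symmetrically, add $\nu$ columns to the right of the original grid, with users $b_i$ at their lower ends.

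For a node $(u,v)$ of the original grid,

$$
d\big(a_i,(u,v)\big)=\beta_0(1-v)+i\beta_0+P_i(u)-P_i(0).
$$

To see this, note that an excursion above row $i$ or into the new columns costs at least $2\beta_0$, and can be replaced by a path of length at most $\beta_0$. Among the remaining rows, row $i$ has the shortest horizontal edges. A symmetric formula holds for $b_i$. Likewise, the distances to the corners are affine in $(u,v)$, with gradients $\beta_0(\pm1,\pm1)$.

Fix a grid node $z_0=(u_0,v_0)$. Up to a constant, $\Psi(u-u_0)$ is a combination of the $\psi_i(u)$ with coefficients in $[0,1]$. Use these coefficients as demands at the $a_i$, and do the same for $v_0$ and the $b_i$. Demands of total $O(M)$ at the corners cancel the linear terms. The cost at $(u,v)$ is then a constant plus $\Psi(u-u_0)+\Psi(v-v_0)$. Normalize the total demand to 1 and call the resulting cost $\chi$. By (11),

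$$
\chi(z)\ge\chi(z_0)+\Omega\big(1/(MK)\big)\qquad\text{for all grid nodes }z\ne z_0.\tag{12}
$$

Take $\lfloor n/(2\nu+4)\rfloor$ copies of this network. Join their corners $(0,0)$, and any remaining users, to a new node by unit edges. With zero demand outside the copy containing $z_0$, inequality (12) holds for the grid nodes of all copies.

At each grid node $z$ attach $L$ pendant edges, of lengths $1+t$ for $t\in\{1/(2L),2/(2L),\dots,1/2\}$. Call their free ends the *tips* $(z,t)$. The network is planar and has diameter $O(M^2)$. Take $\tau=1$, so that all tips are admissible.

*The utility.* Draw the network with straight edges. Choose $\delta>0$ so that the open disc of radius $2\delta$ around each tip meets no other edge. Consider the points of $G$ at Euclidean distance at least $\delta$ from all tips. Among them choose a maximal set $R_0$ with mutual distances at least $\delta$, including the point at distance exactly $\delta$ from each tip. Every point of $G$ other than a tip is at distance less than $\delta$ from between one and nine points of $R_0$.

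Give the points of $R_0$ weight $\Gamma$, and make each tip $(z,t)$ a repelling point of weight $(1-t)^2$. Let $\Pi$ be the total weight. Divide all weights by $\Pi$, and let $\Phi$ equal $0$ on $[0,\delta)$ and $\Pi$ on $[\delta,\infty)$. Then

$$
\mathrm{EU}(z,t)=\Pi-(1-t)^2\ \text{ at the tips},\qquad \Pi-9\Gamma-1\le\mathrm{EU}\le\Pi-\Gamma\ \text{ elsewhere}.
$$

*Every tip is needed.* For the tip $(z_0,t_0)$, multiply the demands chosen above by $\sigma=2(1-t_0)\in[1,2]$. At the tips, $\mathrm{EU}-\mathrm{TC}$ equals a constant minus

$$
(t-t_0)^2+\sigma\chi(z).
$$

Take $\Gamma$ to be a sufficiently large constant multiple of $M^2$. Then $(z_0,t_0)$ is better than every other point of $G$ by

$$
\Omega\big(\min\{1/(MK),\,1/L^2\}\big).
$$

The perturbation in (1) increases the objective by only $O(\varepsilon M^2)$. For a small constant $c$, take

$$
K=\lfloor c/(\varepsilon M^3)\rfloor,\qquad L=\lfloor c/(M\sqrt\varepsilon)\rfloor.
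$$

Every $\varepsilon$-dominating set must then contain all $\Omega(nK^2L/M)$ tips, which is the first bound.

In (2), $s$ must be a tip with $t\ge t_0$. Any such tip other than $(z_0,t_0)$ costs $\Omega(\min\{1/(MK),1/L\})$ more. We may therefore take $L=\lfloor c/(\varepsilon M^2)\rfloor$, which gives the second bound. □

**Proposition 5.2.** *For $n\ge2$, $\Lambda\ge6$ and sufficiently small $\varepsilon$, there is an instance on a tree, with one repelling point, in which $\varepsilon$-dominating sets have $\Omega(n\varepsilon^{-1/2}\log\Lambda)$ points and strongly $\varepsilon$-dominating sets have $\Omega(n\varepsilon^{-1}\log\Lambda)$ points.*

**Proof.** Take a star with $n$ straight rays of length 2 and a user at the midpoint of each. The centre is the repelling point, and $\Phi(t)=\sqrt{\max\{t-1,0\}}$. Thus $D=1$, $\mathrm{EU}_0=0$ and $\tau=1/(\Lambda-2)$.

For $t_0\in(\tau,1]$, put demand $1/(2\sqrt{t_0})$ at a single user $a$. Let $x$ lie at distance $t_0$ beyond $a$. Its objective value is $\sqrt{t_0}/2$. A point $s$ at distance $t$ from $a$ has utility at most $\sqrt t$. Hence (1) requires $\mathrm{EU}(s)>0$ and, with $w=\sqrt{t/t_0}$,

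$$
w^2-2(1+\varepsilon)^2w+(1+\varepsilon)\le0 .
$$

This forces $w=1+O(\sqrt\varepsilon)$. In particular $t<2$, so $s$ lies beyond $a$ on the same ray. One candidate thus serves values of $\log t_0$ in an interval of length $O(\sqrt\varepsilon)$, on one ray only.

Under (2) we need $t_0\le t\le(1+\varepsilon)t_0$, and the interval has length $O(\varepsilon)$. Both bounds follow. □

Decreasing $\tau$ only makes domination harder. Hence, for small $\varepsilon$, $n\ge C_0M$ and $\Lambda\ge C_0M^2$, both parts of Theorem 1.1 are optimal up to factors polylogarithmic in $1/\varepsilon$.

**Remark 5.1.** A positive error is necessary. In the proof of Proposition 5.1, fix the grids and let $L$ grow. Every tip is the unique optimum for some demands, while $n$ and $\Lambda$ stay bounded. In Proposition 5.2, no finite set contains an optimum for all demands.

**Remark 5.2.** Planarity cannot be dropped either. For large even $n$, a random choice gives $2^{\Omega(n)}$ subsets of $A$ of size $n/2$ with pairwise intersections at most $3n/8$. Create a node for each subset, joined to its members by unit edges, and join all pairs of users by edges of length 2. Take a constant utility and $\tau=1/2$.

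Spread a unit demand uniformly over one subset. Its node has cost 1, and every other node has cost at least $3/2$. By concavity along edges, any point of cost below $3/2$ lies on an edge at that node and is not a user. Thus $2^{\Omega(n)}$ candidates are needed whenever $\varepsilon<1/2$.

## 6. Conclusions

On a planar network, near-optimal locations for semi-desirable facilities can be found in a set whose size is linear in the number of users and logarithmic in $\Lambda$. The bound does not involve the number of edges or the description of the environmental impact. For sets that serve all demands, the exponent of $1/\varepsilon$ is $5/2$ for quasiconvex aggregation, and 3 for approximating all trade-offs without loss of utility.

The factors polylogarithmic in $1/\varepsilon$ remain to be determined. The lower bound with exponent $5/2$ uses a linear aggregating function, so it also remains open whether sets intended only for the ratio objective can be smaller.
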